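# A Single Separation Argument for the Optimality Conditions of a State-Constrained Elliptic Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the optimality conditions of Bonnans and Casas for a semilinear elliptic control problem with $C^1$ nonlinearities, a convex set of controls and a pointwise state constraint. The conditions hold in non-qualified form if the constraint is inactive on the boundary, and in qualified form if the problem is strongly stable on the right. A multiple of the cost is added to the constraint, after which both assertions come from the same separation of two convex sets. No penalized problem, variational principle or subdifferential calculus is needed. An example shows that the boundary hypothesis, which the original theorem leaves unstated, cannot be dropped from the first assertion.

## 1 Introduction

This paper deals with the control of a semilinear elliptic Dirichlet problem whose state $y$ must satisfy $g(y(x))\le\delta$ at every point. Bonnans and Casas [2, Theorem 2] obtained first order optimality conditions for this problem in non-qualified (Fritz John) form. They also showed that the multiplier of the cost can be taken equal to one if the problem is strongly stable on the right, that is, if the optimal cost falls at most linearly when $\delta$ is slightly increased. Our purpose is to prove both assertions with one short argument.

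The earlier proofs known to us treat the two assertions separately. In [2] the first is reached through a quadratic penalty, and the second through an exact penalty which is then smoothed by $L^q$ norms. Each part requires the convergence of the optimal values, Ekeland's principle and a passage to the limit in an approximate optimality system.

A shorter route can be assembled from the general theory. The non-qualified conditions follow by linearization and separation, a method that goes back to Dubovitskii and Milyutin [11]; see Casas [7] and Alibert and Raymond [1] for multiplier theorems suited to state constraints. Strong stability is a form of the calmness of Rockafellar and Clarke [8], and it calls for a further argument. One passes to an exact penalty function, as in Burke [4], [5], and applies subdifferential calculus or convex duality to that nonsmooth function. See [3] for this theory, and [14] for a short version under calmness of the constraint system.

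Here this further argument is removed. Before separating, we add $\theta\ge0$ times the linearized cost to the linearized constraint. If $\beta$ and $\mu$ are the resulting multipliers, the total weight of the cost is
$$\overline\alpha=\beta+\theta\,\mu(\overline\Omega),$$
which cannot vanish when $\theta>0$. Optimality allows $\theta=0$, and strong stability with constant $r$ allows $\theta=1/r$. Thus the whole theorem takes the classical proof of its first half with one extra term.

For $\theta=0$ nothing in the argument is new. The extra term amounts to enlarging the cone used in the separation, a device known from proper efficiency in vector optimization; see Henig [13] and, for linear combinations of criteria, [9]. A related geometric view of qualification is taken in image space analysis [10]. Our contribution is to use this device to merge the two proofs. The one elliptic estimate we need, and the construction of the adjoint state by transposition, are due to Stampacchia [16]; see also [6]. We prove both. Apart from elementary functional analysis and Sobolev space theory, we take for granted only the well-posedness of the state equation.

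Section 2 describes the problem and proves the elliptic estimate. Section 3 introduces the stability condition and linearizes the problem. The optimality conditions are proved in Section 4. Section 5 shows that their non-qualified form may fail if $g(0)=\delta$.

## 2 Setting of the control problem

Throughout, $\Omega\subset R^n$, $n\le3$, is open, bounded and convex, and $\Gamma$ is its boundary. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $C_0(\Omega)$ for the continuous functions on $\overline\Omega$ that vanish on $\Gamma$. The dual of $C_0(\Omega)$ is the space $M(\Omega)$ of finite Borel measures on $\Omega$. For $n=1$ we read $n/(n-1)$ as $+\infty$.

The operator
$$Ay=-\sum_{i,j=1}^n\partial_{x_j}\big(a_{ij}\,\partial_{x_i}y\big)+a_0y$$
has coefficients $a_{ij}\in C^{0,1}(\overline\Omega)$ and $0\le a_0\in L^\infty(\Omega)$, with $\sum a_{ij}(x)\xi_i\xi_j\ge m|\xi|^2$ for some $m>0$. Its formal adjoint is $A^\star$. The function $\phi\in C^1(R)$ is nondecreasing and $\phi(0)=0$. It is classical that for each $u\in L^2(\Omega)$ the state equation
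$$Ay+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma \tag{1}$$
has exactly one solution $y_u\in H^2(\Omega)\cap H^1_0(\Omega)\subset C_0(\Omega)$; see [16] for boundedness and [12] for $H^2$ regularity. The control problem is
$$(P_\delta)\quad\begin{cases}\text{minimize } J(u)=\displaystyle\int_\Omega L(x,y_u(x),u(x))\,dx\\[2mm] \text{subject to } u\in K \text{ and } g(y_u(x))\le\delta\quad\forall x\in\overline\Omega.\end{cases}$$
Our hypotheses are the following.

**H1)** $K\subset L^\infty(\Omega)$ is convex, $g\in C^1(R)$, and $L$ is measurable in $x$ and of class $C^1$ in $(y,u)$.

**H2)** To each $M>0$ corresponds $\psi_M\in L^1(\Omega)$ with $|L|+|\partial L/\partial y|+|\partial L/\partial u|\le\psi_M(x)$ whenever $|y|,|u|\le M$.

The differentiability of $g$ is implicit in [2, Theorem 2], whose statement involves $g'$. That paper also takes $K$ bounded and weakly-$\star$ closed and $L$ convex in $u$. We will not need these properties.

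For $0\le c\in L^\infty(\Omega)$ and $v\in L^\infty(\Omega)$, let $S_cv\in H^2(\Omega)\cap H_0^1(\Omega)$ be the solution of $Az+cz=v$. This is (1) with $\phi=0$ and $a_0+c$ in place of $a_0$. If $1/s+1/q=1$, we denote by $W^{-1,q}(\Omega)$ the dual of $W^{1,s}_0(\Omega)$, the latter being normed by $\|\nabla\cdot\|_s$.

**Proposition 1 (Stampacchia [16])** *Let $2\le q<\infty$ and $q>n$. There is a constant $C_q$ such that, for all $c,v\in L^\infty(\Omega)$ with $c\ge0$,*
$$\|S_cv\|_\infty\le C_q\|v\|_{W^{-1,q}(\Omega)}. \tag{2}$$
*In particular $\|S_cv\|_\infty\le C\|v\|_\infty$, with $C$ independent of $c$ and $v$.*

*Proof.* We use the standard truncation argument, in the form of [15, Chapter 2]. Put $z=S_cv$, $N=\|v\|_{W^{-1,q}(\Omega)}/m$ and $\eta=1/n-1/q>0$. For $k\ge0$ let $\zeta=(z-k)^+$ and let $\omega(k)$ be the measure of $\{z>k\}$. Testing the equation with $\zeta$ gives
$$\|\nabla\zeta\|_2^2\le N\|\nabla\zeta\|_s\le N\omega(k)^{1/2-1/q}\|\nabla\zeta\|_2 .$$
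By Hölder's inequality and the Sobolev inequality $\|\zeta\|_{n/(n-1)}\le\|\nabla\zeta\|_1$,
$$f(k):=\int_\Omega\zeta\,dx\le\omega(k)^{1/n+1/2}\|\nabla\zeta\|_2\le N\omega(k)^{1+\eta}.$$
Suppose $\max z>0$ and set $\gamma=\eta/(1+\eta)$. The function $f$ is Lipschitz with $f'=-\omega$ a.e., so $-(f^\gamma)'\ge\gamma N^{\gamma-1}$ a.e. on $(0,\max z)$. Integration yields
$$\max z\le\gamma^{-1}N^{1-\gamma}f(0)^\gamma\le\gamma^{-1}|\Omega|^\eta N.$$
The same bound applies to $-z$. ■

## 3 Stability and linearization of $(P_\delta)$

**Definition 1 ([2])** *Problem $(P_\delta)$ is strongly stable on the right, with constant $r>0$, if for some $\epsilon>0$*
$$\inf(P_\delta)-\inf(P_{\delta'})\le r(\delta'-\delta)\quad\forall\delta'\in[\delta,\delta+\epsilon].$$

We will work with the following condition, which depends on a number $\theta\ge0$:
$$\inf(P_{\delta+\theta\tau})\ge\inf(P_\delta)-\tau\quad\text{for all sufficiently small }\tau>0. \tag{3}$$
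For $\theta=0$ it is always true. For $\theta=1/r$ it is Definition 1.

From now on $\overline u$ is a solution of $(P_\delta)$, $\overline y$ is its state and $S=S_{\phi'(\overline y)}$. We denote by $\overline L_y,\overline L_u\in L^1(\Omega)$ the partial derivatives of $L$ at $(x,\overline y(x),\overline u(x))$. For $u\in K$ put $z_u=S(u-\overline u)$ and
$$\ell(u)=\int_\Omega\big(\overline L_yz_u+\overline L_u(u-\overline u)\big)\,dx,\qquad h(u)=g(\overline y)-\delta+g'(\overline y)z_u .$$
The maps $\ell:K\to R$ and $h:K\to C(\overline\Omega)$ are affine.

**Proposition 2** *Let $u\in K$ and $u_t=\overline u+t(u-\overline u)$. Then, as $t\searrow0$,*
$$J(u_t)=J(\overline u)+t\,\ell(u)+o(t),\qquad g(y_{u_t})\le\delta+t\,h(u)+o(t)\ \text{ uniformly in }\overline\Omega. \tag{4}$$

*Proof.* Let $w_t=y_{u_t}-\overline y-tz_u$. Subtracting the equations of these three functions we find
$$Aw_t+c_tw_t=\phi(\overline y)+t\phi'(\overline y)z_u-\phi(\overline y+tz_u),\qquad c_t=\int_0^1\phi'(\overline y+tz_u+\sigma w_t)\,d\sigma\ge0 .$$
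The right hand side of the equation is $o(t)$ uniformly, so $\|w_t\|_\infty=o(t)$ by Proposition 1. The expansion of $J$ follows from **H2)** by dominated convergence. Moreover
$$g(y_{u_t})-\delta=(1-t)\big(g(\overline y)-\delta\big)+t\,h(u)+o(t)$$
uniformly, and the first term on the right is nonpositive. ■

## 4 Optimality conditions

We can now prove the theorem of Bonnans and Casas.

**Theorem 1** *Under the hypotheses of Section 2, let $\overline u$ be a solution of $(P_\delta)$ with state $\overline y$.*

*(a) If $g(0)<\delta$, there are $\overline\alpha\ge0$, a nonnegative measure $\overline\mu\in M(\Omega)$ and a function $\overline p$, lying in $W_0^{1,s}(\Omega)$ for every $s\in[1,n/(n-1))$, such that*
$$\overline\alpha+\|\overline\mu\|_{M(\Omega)}>0, \tag{5}$$
$$A^\star\overline p+\phi'(\overline y)\overline p=\overline\alpha\,\overline L_y+g'(\overline y)\overline\mu\ \text{ in }\Omega,\qquad\overline p=0\ \text{ on }\Gamma, \tag{6}$$
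$$\int_\Omega\big(z-g(\overline y)\big)\,d\overline\mu\le0\quad\forall z\in C_0(\Omega)\text{ with }z\le\delta, \tag{7}$$
$$\int_\Omega\big(\overline p+\overline\alpha\,\overline L_u\big)(u-\overline u)\,dx\ge0\quad\forall u\in K. \tag{8}$$

*(b) If $(P_\delta)$ is strongly stable on the right with constant $r$, then, whether or not $g(0)<\delta$, the same conclusions hold with $\overline\alpha=1$ and $\|\overline\mu\|_{M(\Omega)}\le r$.*

**Remark 1** *States vanish on $\Gamma$, so feasibility forces $g(0)\le\delta$. Hence $g(0)<\delta$ holds automatically at every feasible level $\delta$, except possibly the smallest. The inequality is not written in [2, Theorem 2], but the proof of (5) given there divides by $\delta$ and uses $g(\overline y)$ as a test function for weak-$\star$ convergence in $M(\Omega)$, which presupposes $g(0)=0<\delta$. Section 5 shows that (a) is false if the inequality is omitted.*

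*Proof of Theorem 1.* Take $\theta=0$ in case (a) and $\theta=1/r$ in case (b), so that (3) holds.

*Step 1: two disjoint convex sets.* In $R\times C(\overline\Omega)$ consider the convex set and the open convex cone
$$E=\big\{\big(\ell(u),\,h(u)+\theta\ell(u)\big):u\in K\big\},\qquad D=\{(a,f):a<0,\ \max f<0\}.$$
Suppose some $u\in K$ gives a point of $D$. Then any $\lambda>0$ slightly smaller than $-\ell(u)$ satisfies $\ell(u)<-\lambda$ and $\max h(u)<\theta\lambda$. By (4), for all small $t>0$ the control $u_t\in K$ satisfies
$$g(y_{u_t})\le\delta+\theta\lambda t\quad\text{and}\quad J(u_t)<\inf(P_\delta)-\lambda t .$$
This contradicts (3) with $\tau=\lambda t$. Therefore $E\cap D=\emptyset$.

*Step 2: the multipliers.* By the Hahn–Banach separation theorem there is a continuous linear form $\Lambda\ne0$ with $\sup_D\Lambda\le\inf_E\Lambda$. As $D$ is a cone, $\sup_D\Lambda=0$. So $\Lambda$ is a positive form, and by Riesz's theorem
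$$\Lambda(a,f)=\beta a+\int_{\overline\Omega}f\,d\mu,$$
with a number $\beta\ge0$ and a finite measure $\mu\ge0$ on $\overline\Omega$, not both zero. Set
$$\overline\alpha=\beta+\theta\,\mu(\overline\Omega),\qquad\overline\mu=\mu|_\Omega .$$
The inequality $\Lambda\ge0$ on $E$ becomes
$$\overline\alpha\,\ell(u)+\int_{\overline\Omega}h(u)\,d\mu\ge0\quad\forall u\in K. \tag{9}$$
For $u=\overline u$ this says $\int_{\overline\Omega}(g(\overline y)-\delta)\,d\mu\ge0$. Since $g(\overline y)\le\delta$, the measure $\mu$ is concentrated on $\{g(\overline y)=\delta\}$, which gives (7).

In case (a) this set does not meet $\Gamma$, so (5) holds. In case (b) we have $\theta>0$, so $\overline\alpha>0$ and $\mu(\overline\Omega)\le r\overline\alpha$. Dividing $\Lambda$ by $\overline\alpha$ we get $\overline\alpha=1$ and $\|\overline\mu\|_{M(\Omega)}\le r$.

*Step 3: the adjoint state.* Let $\nu=\overline\alpha\,\overline L_y\,dx+g'(\overline y)\overline\mu\in M(\Omega)$. Since $g(\overline y)=\delta$ holds $\mu$-a.e. and $z_u=0$ on $\Gamma$, (9) reads
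$$\int_\Omega S(u-\overline u)\,d\nu+\overline\alpha\int_\Omega\overline L_u(u-\overline u)\,dx\ge0\quad\forall u\in K. \tag{10}$$
Let $q$ be as in Proposition 1 and $s$ its conjugate exponent. By (2), the form $v\mapsto\int_\Omega Sv\,d\nu$ extends continuously from $L^\infty(\Omega)$ to $W^{-1,q}(\Omega)$. As $W_0^{1,s}(\Omega)$ is reflexive, there is $\overline p\in W_0^{1,s}(\Omega)$ with
$$\int_\Omega\overline p\,v\,dx=\int_\Omega Sv\,d\nu\quad\forall v\in L^\infty(\Omega). \tag{11}$$
The choice $v=u-\overline u$ turns (10) into (8). For $\zeta\in C_c^\infty(\Omega)$, the function $v=A\zeta+\phi'(\overline y)\zeta$ is bounded and $Sv=\zeta$, so (11) also gives (6) in the sense of distributions.

Finally, (11) determines $\overline p$, which is therefore independent of $q$. For $n=2,3$, letting $q$ vary gives every $s<n/(n-1)$. For $n=1$, (6) shows that $(a_{11}\overline p\,')'$ is a finite measure, so $\overline p\,'$ is bounded and every $s<\infty$ is allowed. ■

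## 5 A constraint that is active on the boundary

The only case outside Theorem 1 is that of a problem with $g(0)=\delta$ which is not strongly stable on the right. The proof with $\theta=0$ still gives (6)–(8) and $\overline\alpha+\mu(\overline\Omega)>0$. So if the norm in (5) is understood as the total mass on $\overline\Omega$, no hypothesis on $g(0)$ is needed. The mass may then lie entirely on $\Gamma$, however, and with the norm of $M(\Omega)$ the conclusion can fail.

**Proposition 3** *Let $\Omega=(0,1)$, $Ay=-y''$, $\phi(y)=g(y)=y$, $\delta=0$, $L(x,y,u)=y-u$ and $K=\{u:\|u\|_\infty\le1\}$. These data satisfy the hypotheses of Section 2 and those stated in [2]. The control $\overline u=0$ solves $(P_0)$, and (6) and (8) force $\overline\alpha=0$ and $\overline\mu=0$.*

*Proof.* The hypotheses are evident. A feasible state belongs to $C^1[0,1]$, is nonpositive and vanishes at both ends. Hence
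$$J(u)=\int_0^1y_u''\,dx=y_u'(1)-y_u'(0)\ge0=J(0),$$
and $\overline u=0$ is optimal. Since $\overline L_u=-1$, (8) gives $\overline p=\overline\alpha$ a.e. The boundary condition in (6) then yields $\overline\alpha=0$ and $\overline p=0$, and the equation in (6) reduces to $\overline\mu=0$. ■
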